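# Learning Logic Programs with Noise by Blaming One Literal at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Horváth, Sloan, and Turán proved that two classes of logic programs are polynomially *PAC* learnable with random classification noise: determinate, constant-depth, closed linear recursive programs with simple base cases, and nonrecursive Horn clauses with forest background knowledge. We derive both theorems from one short counting argument, which needs neither the simulation of statistical queries nor an analysis of dependencies among literals. The argument also lowers the factor $m^4n^2$ in the sample size for forests to $m^2n^2$. For fixed accuracy, confidence, and noise bound, it learns conjunctions of $k$ variables from $O(k\log k)$ noisy examples, answering a question from the same paper.

## 1 Introduction

Many algorithms in inductive logic programming start from a very specific clause and delete the literals that fail on positive examples, as in Valiant's algorithm for conjunctions [13]. A single wrong label can make such an algorithm delete a literal that it needs.

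The usual remedy for random classification noise is to estimate how much harm each literal does. This goes back to Angluin and Laird [1] and is now normally carried out with Kearns's statistical queries [12] (see [4] for a recent instance). Gennaro [8] and Džeroski [7] obtained noise-tolerant algorithms for restricted nonrecursive clauses. Horváth, Sloan, and Turán then treated arbitrary nonrecursive clauses over a forest [10, Theorem 4] and a class of recursive programs [10, Theorem 7]. Theirs are the only proofs of these two theorems that we know. Each class has its own query algorithm and error analysis, and the queries are simulated from noisy data by Kearns's theorem. The errors of the separate estimates add up, so $k$ literals cost about $k^2$ examples. For forests, a further analysis of which literals imply or exclude one another reduces this cost.

In this paper we do not estimate the harm done by any literal. We keep a counter for each literal and charge each rejected example to *just one* of the literals that reject it. A literal is deleted when its counter reaches a threshold. The counter of a correct literal drifts down, so correct literals survive. While the hypothesis is bad, the sum of the counters drifts up, and the threshold prevents this from going on for long.

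Several ingredients are borrowed. Valiant [14] used thresholds on counts to withstand malicious noise, and Auer and Cesa-Bianchi [2] gave a noise-tolerant on-line version of the closure algorithm. Offsetting labels by about the noise rate is familiar from work on halfspaces [3, 6]. Trying several noise rates and comparing the results on a fresh sample is standard [1, 12]. Our contribution is the single-charge rule and its analysis, which we have not seen elsewhere.

In Sect. 3 we give this argument, which contains all the learning theory in the paper. What remains is to write logic programs as conjunctions. Section 4 does this for determinate clauses, using Cohen's bottom clause [5]. Section 5 treats forests, using the product construction of Horváth and Turán [11], and Sect. 6 treats recursive programs. The two normal forms in Sects. 4 and 5 are quoted without proof in [10]. We include proofs, so that only textbook probability inequalities are assumed.

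## 2 Preliminaries

We use the setting of [10]. The target predicate $P$ has arity $m$, and the background predicates have arity at most a constant $a$. Terms are variables or constants. The *background knowledge* $\mathcal B$ is a finite set of ground background atoms, or *facts*, given to the learner.

### 2.1 Nonrecursive Clauses

A *nonrecursive Horn clause* has a $P$-atom as its head and background atoms in its body. Its *concept* is the set of tuples $\mathbf a$ for which some substitution maps the head to $P(\mathbf a)$ and the body into $\mathcal B$.

A *mode constraint* $M$ marks each argument position of each background predicate as an input or an output. An ordered clause *satisfies* $M$ if it has no constants and, in each body literal, the input positions hold variables that occurred earlier and the output positions hold variables that did not. We call $M$ *determinate* if facts with the same predicate and inputs always have the same outputs. The identity predicate Equal, with two inputs, is assumed to be available whenever modes are used. Head variables have *depth* 0. An output variable has depth one more than the largest depth of an input of its literal (depth 1 if there is no input).

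### 2.2 Recursive Programs

We consider programs of the form

$$P(\mathbf x)\leftarrow B_1,\dots,B_l,\,P(\mathbf w)\qquad\qquad P(\mathbf x)\leftarrow \mathrm{BASE}(\mathbf x)\ . \tag{1}$$

Here $P(\mathbf x)\leftarrow B_1,\dots,B_l$ is a nonrecursive clause of depth at most $d$ satisfying a given determinate $M$, and $\mathbf w$ is a tuple of its variables. Thus the recursion is *linear* and *closed*. The base case is *simple*: it has at most $s$ background atoms, whose arguments are head variables or members of a given polynomial-size set of constants. For this class $m$, $d$, and $s$ are constants.

An instance is a tuple $\mathbf a$ together with a *description*, which is a further finite set of facts. It is positive if the program, $\mathcal B$, and the description imply $P(\mathbf a)$. Determinateness refers to $\mathcal B$ together with the description. The size parameters are the sizes of $\mathcal B$ and $M$ and a bound on the size of an instance.

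### 2.3 Learning with Random Classification Noise

Let $C$ be the target concept. A *noisy example* $(x,y)$ consists of an instance $x$, drawn from an arbitrary unknown distribution, and its label $y\in\{0,1\}$, which is flipped independently with probability $\eta$. Thus

$$\mathrm E[y\mid x]=\eta+(1-2\eta)\,\mathbf 1[x\in C]\ . \tag{2}$$

The learner is given $\epsilon,\delta\in(0,1/2]$ and a bound $\eta_b$ with $\eta\le\eta_b<1/2$. Write $\beta=1-2\eta_b$. A class is *polynomially PAC learnable with random classification noise* if, with probability at least $1-\delta$, the learner finds a hypothesis $H$ *from the same class* whose *error* $\Pr(C\triangle H)$ is at most $\epsilon$. Its time must be polynomial in $1/\epsilon$, $1/\delta$, $1/\beta$, and the size parameters.

A *polynomial statistical query algorithm* sees no examples. Instead it may ask for the probability of any polynomial-time event of a correctly labeled example, to within an inverse polynomial tolerance.

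We need one standard fact about random walks with negative drift.

**Lemma 1.** *Let $\gamma,t>0$, and let $Z_1,\dots,Z_N$ be adapted to a filtration. Suppose that, conditionally on the past, each $Z_i$ either is zero, or lies in an interval of length 1 and has mean at most $-\gamma$. Then the probability that some partial sum reaches $t$ is at most $e^{-8\gamma t}$.*

*Proof.* If $Z$ lies in an interval of length 1, then $\mathrm E e^{\lambda Z}\le e^{\lambda \mathrm EZ+\lambda^2/8}$ by Hoeffding's lemma [9]. Taking $\lambda=8\gamma$ shows that $e^{8\gamma(Z_1+\dots+Z_i)}$ is a nonnegative supermartingale starting at 1. Such a process reaches a level $c$ with probability at most $1/c$ [15]. □

## 3 Learning Conjunctions from Noisy Data

A *test* is a set of instances, and an instance outside the set *fails* the test. A *conjunction* from a list $T_1,\dots,T_k$ is the intersection of one or more of its tests. Call a class *$(r,k)$-conjunctive* if one can construct in polynomial time $r$ lists, each of $k$ polynomial-time tests, such that

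- every concept of the class is a conjunction from one of the lists, and
- every conjunction from a list can be rewritten in polynomial time as a member of the class.

**Theorem 2.** *An $(r,k)$-conjunctive class is polynomially PAC learnable with random classification noise with sample size*

$$O\!\left(\frac{1}{\epsilon^2\beta^2}\left(k\ln\frac k\delta+\ln\frac r{\epsilon\beta}\right)\right).$$

*It also has a polynomial statistical query algorithm.*

*Proof.* Put

$$\gamma=\frac{\epsilon\beta}{8},\qquad t=\left\lceil\frac1{8\gamma}\ln\frac{2(k+1)}{\delta}\right\rceil,\qquad N=\left\lceil\frac{(k+1)(t+1)}{\gamma}\right\rceil .$$

The following procedure takes a list and a number $\theta\in(0,1)$, meant to be slightly larger than $\eta$.

**Algorithm BLAME.**

1. Give each test a counter, initially 0.
2. In each of $N$ rounds, take the next noisy example $(x,y)$. If $x$ fails some remaining test, add $y-\theta$ to the counter of the *first* such test, and delete that test if its counter is now at least $t$.
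3. Return every conjunction that was at some time the conjunction of all remaining tests. There are at most $k$ of these.

**Lemma 3.** *Suppose that $C$ is a conjunction from the list and that $\eta+\gamma\le\theta\le\eta+2\gamma$. Then with probability at least $1-\delta/2$, some returned conjunction has error at most $\epsilon/2$.*

*Proof of lemma.* Consider one of the tests whose intersection is $C$. Every instance charged to it lies outside $C$. So, given the earlier rounds and this instance, the increment has mean $\eta-\theta\le-\gamma$. By Lemma 1, the test is deleted with probability at most $e^{-8\gamma t}$.

Now consider the sum of all $k$ counters. Call a round *bad* if the intersection $H$ of the tests remaining at its start has $\Pr(C\setminus H)>\epsilon/2$. In such a round the sum changes by $W=(y-\theta)\mathbf 1[x\notin H]$, which lies in $[-\theta,1-\theta]$. Given the earlier rounds, (2) yields

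$$\mathrm E W=(1-2\eta)\Pr(C\setminus H)-(\theta-\eta)\Pr(x\notin H)\ \ge\ 4\gamma-2\gamma=2\gamma\ .$$

Thus Lemma 1 applies to the variables equal to $\gamma-W$ in bad rounds and to 0 in other rounds. No counter ever exceeds $t+1$. So if all rounds are bad, these variables sum to at least $\gamma N-k(t+1)>t$, which has probability at most $e^{-8\gamma t}$.

Hence, except with probability $(k+1)e^{-8\gamma t}\le\delta/2$, no test of $C$ is deleted and some round is not bad. At the start of that round, $H\subseteq C$ and $\Pr(C\setminus H)\le\epsilon/2$. □

Run BLAME on one common sample for every list and every multiple $\theta$ of $\gamma$ in $(0,1)$. One of these runs meets the conditions of Lemma 3. Of the at most $rk/\gamma$ conjunctions returned, output one that disagrees least with a fresh noisy sample of size $N'=\lceil \ln(4rk/(\gamma\delta))/(8\gamma^2)\rceil$.

A hypothesis $H$ disagrees with a noisy example with probability $\eta+(1-2\eta)\Pr(C\triangle H)$. By Hoeffding's inequality [9], all observed disagreement rates are within $2\gamma$ of their means, except with probability $2(rk/\gamma)e^{-8\gamma^2N'}\le\delta/2$. So with probability at least $1-\delta$, the output has error at most $\epsilon/2+4\gamma/(1-2\eta)\le\epsilon$. The sample size $N+N'$ is as stated, and the time is polynomial.

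The statistical query claim follows by the usual argument [12]. In each list, ask for every $\Pr(C\setminus T_j)$ with tolerance $\epsilon/(4k)$, and form the conjunction of the tests, if any, whose answer is at most $\epsilon/(4k)$. For the right list this keeps all tests of $C$, and each kept test has $\Pr(C\setminus T_j)\le\epsilon/(2k)$, so the error is at most $\epsilon/2$. Now ask for the error of each candidate with tolerance $\epsilon/4$. The candidate with the smallest answer has error at most $\epsilon$. □

## 4 Nonrecursive Determinate Constant-Depth Clauses

Fix a determinate $M$ and a constant $d$. Cohen's bottom clause [5] is built as follows. Start with distinct head variables $x_1,\dots,x_m$. In each of $d$ stages, take every predicate that has outputs and every not yet used way of filling its inputs with variables available before that stage. For each, add a literal with new, distinct output variables. Call these literals *generators*. Finally, add all literals over the resulting variables whose predicate has no outputs.

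A stage that starts with $v$ variables creates at most $a|M|v^a$ more. So the resulting list $L_1,\dots,L_k$ has polynomial length.

By determinateness, each variable is a partial function of the head tuple, computed by looking up facts. Say that $L_j$ *holds at* $\mathbf a$ if its variables are defined at $\mathbf a$ and their values make it a fact. For a set $S$ of indices and a tuple $\mathbf z$ of variables, let $\mathrm{BODY}(S,\mathbf z)$ consist of the $L_j$ with $j\in S$ and the generators needed to compute their variables and $\mathbf z$, in order of construction. This body satisfies $M$ and has depth at most $d$. It is satisfiable with $\mathbf x=\mathbf a$ exactly when $\mathbf z$ is defined at $\mathbf a$ and every $L_j$ with $j\in S$ holds there.

**Lemma 4** (cf. [5])**.** *For every nonrecursive clause of depth at most $d$ satisfying $M$, there is a nonempty $S$ such that the clause derives $P(\mathbf a)$ exactly when all $L_j$ with $j\in S$ hold at $\mathbf a$. Each variable of the clause corresponds to a variable of the bottom clause that has the same value at all such $\mathbf a$.*

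*Proof.* Rename the variables from left to right. Match the head with $P(x_1,\dots,x_m)$. Match each literal that has outputs with the generator having the same predicate and the same renamed inputs. This generator exists because the renaming preserves depth. If a variable is repeated in the head or among the outputs of a literal, it receives several names; keep one and equate it to the others by Equal literals. Each literal without outputs becomes some $L_j$ after renaming.

Two variables receive the same name only if they are corresponding outputs of the same predicate on equal inputs, and then determinateness already forces them to be equal. So the meaning of the clause is unchanged. Adding $\mathrm{Equal}(x_1,x_1)$ makes $S$ nonempty. □

With the tests "$L_j$ holds", these clauses form a $(1,k)$-conjunctive class. Theorem 2 therefore recovers [10, Theorem 2], with $k$ in place of $k^2$ in the sample size.

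## 5 Forest Background Knowledge

Now let there be a single binary background predicate $R$, whose facts form a forest on the $n$ constants, with edges directed toward the roots. No mode or depth restriction is imposed.

**Theorem 5.** *With forest background knowledge, a nonrecursive Horn clause is polynomially PAC learnable with random classification noise with sample size*

$$O\!\left(\frac1{\epsilon^2\beta^2}\left(m^2n^2\ln\frac{mn}\delta+\ln\frac1{\epsilon\beta}\right)\right).$$

*Proof.* In any forest, let $f(z)$ be the parent of $z$, and let the *height* $h(z)$ be the length of a longest path ending at $z$. A statement about an undefined $f^i(z)$ counts as false. We use the $O(m^2n^2)$ tests

$$f^i(x_u)=f^j(x_v),\qquad f^i(x_u)=b,\qquad h(f^i(x_u))\ge j\ ,$$

where $1\le u,v\le m$, $0\le i,j\le n$, and $b$ is a constant. These are essentially the predicates of [10]. Allowing $i>0$ in the second kind accounts for constants in the body of a clause.

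Each test is easy to evaluate, and can be written using equalities and paths of $R$-atoms through new variables. So a conjunction becomes a clause once the equalities are removed by substitution. If this would identify two different constants, the conjunction is empty and we use $P(\mathbf x)\leftarrow R(x_1,x_1)$. By Theorem 2 with $r=1$, it remains to prove the following.

**Lemma 6** (cf. [11])**.** *The concept $C$ of a nonrecursive clause is the conjunction of the tests that contain it.*

*Proof of lemma.* The test $x_1=x_1$ always contains $C$. The test $f^n(x_1)=f^n(x_1)$ is empty, so we may assume $C\ne\emptyset$. Let $\mathbf a$ pass every test that contains $C$. We show that $\mathbf a\in C$.

Let $G$ be the forest whose nodes are the vectors of constants indexed by $C$, with an edge wherever there is an edge in every coordinate. Each coordinate of a node $z$ has height at least $h(z)$. If $p$ is a constant or one of $x_1,\dots,x_m$, let $p(\mathbf c)$ be its value at a tuple $\mathbf c$, and let $\bar p=(p(\mathbf c))_{\mathbf c\in C}\in G$. We construct an edge-preserving map $\varphi$ from $G$ to the background forest with $\varphi(\bar p)=p(\mathbf a)$.

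First put $\varphi(f^i(\bar p))=f^i(p(\mathbf a))$ whenever $f^i(\bar p)$ exists. If $f^i(\bar p)=f^j(\bar q)$, then the equation $f^i(p)=f^j(q)$ holds throughout $C$. It either amounts to a test or has no variables, so it holds at $\mathbf a$. Hence the assigned values agree, and the case $q=p$, $j=i$ shows that they exist. Likewise, if $f^i(\bar p)$ has height $j$, then $h(f^i(p))\ge j$ holds throughout $C$ and so at $\mathbf a$. Thus $\varphi$ is defined on a set closed under parents, preserves edges there, and satisfies $h(\varphi(z))\ge h(z)$.

Extend $\varphi$ from the roots downward, keeping this inequality. Send an unassigned root to any one of its coordinates. For any other unassigned $z$, the node $\varphi(f(z))$ has height at least $h(f(z))>h(z)$. So it has a child of height at least $h(z)$, and we send $z$ there.

Finally, for each $\mathbf c\in C$ choose a substitution $\sigma_{\mathbf c}$ witnessing $\mathbf c\in C$. The map $w\mapsto\varphi\big((\sigma_{\mathbf c}(w))_{\mathbf c\in C}\big)$ on the terms of the clause fixes constants, takes the head to $P(\mathbf a)$, and takes the body into $\mathcal B$. Hence $\mathbf a\in C$. This proves the lemma and the theorem. □

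## 6 The Recursive Case

Once the recursive literal and the base case are fixed, the sequence of recursive calls does not depend on the rest of the program. This observation underlies Cohen's forced simulation [5] and the algorithm of [10]. We use it to write the whole program as a conjunction, so that recursion needs no error analysis of its own.

**Theorem 7.** *Determinate, constant-depth, closed linear recursive programs with simple base cases and ground background knowledge are polynomially PAC learnable with random classification noise. They also have a polynomial statistical query algorithm.*

*Proof.* By Lemma 4, every program (1) is equivalent to a program

$$P(\mathbf x)\leftarrow\mathrm{BODY}(S,\mathbf z),\,P(\mathbf z)\qquad\qquad P(\mathbf x)\leftarrow\mathrm{BASE}(\mathbf x)\ , \tag{3}$$

where $S\neq\emptyset$ and $\mathbf z$ is an $m$-tuple of variables of the bottom clause. Conversely, every program (3) belongs to the class. As $m$, $a$, and $s$ are constants, there are polynomially many pairs $(\mathbf z,\mathrm{BASE})$. We make one list of tests for each pair.

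Given an instance with tuple $\mathbf a$, let $\mathbf a_0=\mathbf a$, and let $\mathbf a_{i+1}$ be the value of $\mathbf z$ at $\mathbf a_i$, for as long as this is defined. The instance passes $T_j$ if some $\mathbf a_i$ satisfies BASE and $L_j$ holds at every tuple before the first such $\mathbf a_i$. To decide this, follow the sequence until it satisfies BASE, ends, or repeats. This takes polynomial time, since it has at most $\nu^m$ distinct terms, where $\nu$ is the number of objects in $\mathcal B$ and the instance.

Program (3) derives $P(\mathbf a)$ exactly when there is an $i$ such that $\mathbf a_i$ satisfies BASE and all $L_j$ with $j\in S$ hold at $\mathbf a_0,\dots,\mathbf a_{i-1}$. If any $i$ works, then so does the first $i$ for which $\mathbf a_i$ satisfies BASE. So the concept of (3) is $\bigcap_{j\in S}T_j$, and Theorem 2 applies. □

## 7 Remarks

### 7.1 Comparison with Earlier Results

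Theorems 5 and 7 give Theorems 4 and 7 of [10], for arbitrary distributions and with hypotheses from the target class. The sample size in Theorem 5 is smaller by a factor of $m^2$ in its first term.

For the correct list in Sect. 6, $\Pr(C\setminus T_j)$ is the quantity $p_j$ of [10], so our statistical query algorithm is in substance their Algorithm Rec. We include it because their theorem asserts learnability in that model as well. The proof of noise tolerance does not use it.

Section 8.2 of [10] asks whether monotone conjunctions can be learned with random classification noise in polynomial time from a sample that is less than quadratic in the number $k$ of variables. Taking the variables and the constant *true* as tests, Theorem 2 shows that $O(k\log k)$ examples suffice for fixed $\epsilon$, $\delta$, and $\eta_b$.

### 7.2 Further Research

Without a bound on running time, $O(k)$ examples suffice for conjunctions [1]. Our extra logarithm comes from requiring every test of the target to survive. It would be interesting to know whether an equally simple algorithm avoids it.
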